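# Entanglement-Assisted Covert Broadcasting: Monogamy of the Logarithmic Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-shared entanglement can raise the number of covert bits in $n$ uses of a noisy quantum channel from order $\sqrt n$ to order $\sqrt n\log n$. We show that receivers must divide this gain among themselves. We consider a finite-dimensional memoryless quantum broadcast channel with $K$ receivers, a pure innocent input, and a warden whose output responds to non-innocent inputs at first order. Covertness is measured by relative entropy, and the legitimate parties may share any multipartite state. Call a receiver noisy if it can never identify a non-innocent input with certainty. For noisy receivers, we determine the covert capacity region at the scale $\sqrt n\log n$ for every pattern of common messages, private messages and message side information. The region is described by a semidefinite program, and a common message costs as much as a separate message to each receiver that wants it. For a single common message, we determine the capacity with no condition on the receivers. For $K$ identical noisy receivers that retain some coherence with the innocent state, the largest covert common message has $\Theta(\sqrt n\,(1+\frac{\log n}{K}))$ bits, uniformly in $K$. The converses rest on a monogamy inequality for mutual information that holds for reference systems of any dimension.

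## I. Introduction

In covert communication, a sender (Alice) must keep a warden (Willie) from learning that she is transmitting at all. This usually limits her to order $\sqrt n$ bits in $n$ channel uses. This square root law has been established for classical channels [1]–[3] and classical-quantum channels [4], [5].

Entanglement changes the law. Gagatsos, Bullock and Bash [6] obtained order $\sqrt n\log n$ covert bits over the bosonic channel, and the entanglement needed for this was later reduced [8]. Zlotnick, Bash and Pereg [7] achieved the same order over the qubit depolarizing channel using weakly entangled states. They observed that the order $\sqrt n\log n$ also arises without entanglement, when the receiver can sometimes identify a non-innocent input with certainty [2], [5]. They suggested that entanglement acts much like this ability, and left a full understanding of its effect open.

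We show that the two mechanisms behave differently as soon as there is a second receiver. Without entanglement, a code for one receiver serves any number of identical receivers. The gain from entanglement has no such property. It is *monogamous*: for noisy receivers, the part of Alice's signal that yields the logarithm for one of them yields none for the others. This holds even when all of them want the same message, and whatever multipartite state they share.

This fact lets us solve the broadcast problem at the scale $\sqrt n\log n$. Throughout, the channel is finite-dimensional and the warden is *regular*, meaning that his output moves at least linearly with the probability of a non-innocent input.

- Theorem 1 gives a single-letter outer bound for all receivers and all message patterns. The bound is the capacity region when all receivers are noisy. It is also tight for a common message sent to arbitrary receivers.
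- Theorem 3 shows that, for identical noisy receivers, the square root law returns once there are about $\log n$ of them, despite unlimited entanglement.
- Theorem 4 is the monogamy inequality behind both converses.

For classical covert broadcast channels at the scale $\sqrt n$, Tan and Lee [10] gave conditions under which time division is optimal, and Steinberg and Wigger [11] solved the degraded case. A Marton-type inner bound is available in general [12]. Without covertness, Dupuis, Hayden and Li [13] gave a regularized characterization of entanglement-assisted broadcasting. The closest work on multi-user covert communication with entanglement is that of Shen and Bloch [9], who give an achievable region for the bosonic multiple-access channel. That channel has one receiver, so the question of monogamy does not arise.

Our direct part combines the weakly entangled states of [7] with position-based coding [14], [15]. The main contribution is the converse, which starts from Kosaki's variational formula for relative entropy [16].

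Section II gives the model and Section III the results. Section IV proves the coding theorems. Section V treats energy constraints, and Section VI concludes. The monogamy inequality is proved in Appendix A.

## II. Definitions and Channel Model

### A. Notation

All Hilbert spaces are finite-dimensional and all logarithms are natural. We write $H$ for the von Neumann entropy and $I(R;B)$ for the quantum mutual information. We write $D(\rho\|\tau)=\mathrm{Tr}[\rho(\log\rho-\log\tau)]$, also when $\tau$ is not normalized. Inverses are taken on the support, and identity factors are omitted.

For a state $\omega_0=\sum_iw_i|i\rangle\langle i|>0$, define
$$\|X\|_{\omega_0}^2=\sum_{i,j}\frac{\log w_i-\log w_j}{w_i-w_j}\,|\langle i|X|j\rangle|^2,$$
where the fraction means $1/w_i$ if $w_i=w_j$. The quantity $\eta(\omega_1\|\omega_0)$ of [7], [19] is $\|\omega_1-\omega_0\|^2_{\omega_0}$. For small traceless Hermitian $X$, Taylor expansion gives (cf. [19, Lemma 5])
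$$D(\omega_0+X\|\omega_0)=\tfrac12\|X\|_{\omega_0}^2+O(\|X\|_1^3).\tag{1}$$

### B. Channel Model

A memoryless channel $\mathcal N_{A\to B_1\cdots B_KW}$ connects Alice to $K$ receivers and to Willie. Its marginals are $\mathcal N_1,\dots,\mathcal N_K$ and $\mathcal N_W$. The innocent input is $|0\rangle$, with outputs
$$\sigma_k=\mathcal N_k(|0\rangle\langle0|),\qquad\omega_0=\mathcal N_W(|0\rangle\langle0|).$$

The covertness requirement below forbids any output outside the support of $\omega_0$. It therefore confines every channel use to the kernel of $\mathcal N_W^\dagger(\Pi^\perp_W)$, where $\Pi_W^\perp$ projects onto $\ker\omega_0$. We restrict $A$ to this subspace and $W$ to the support of $\omega_0$. Thus $\omega_0>0$ without loss of generality, and all later definitions refer to the restricted channel.

Let $d=\dim A\ge2$, let $P=\mathbb 1-|0\rangle\langle0|$, and let $A_+$ be the range of $P$. We call vectors in $A_+$ *excitations*.

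**Definition 1.** The warden is *regular* if there is a constant $c_W$ such that every input state satisfies
$$\mathrm{Tr}[P\rho]\le c_W\|\mathcal N_W(\rho)-\omega_0\|_1.\tag{2}$$

*Remark 1.* Regularity holds whenever $\mathcal N_W$ is injective. For classical inputs and for qubit inputs, it is equivalent to the usual requirement that no other input state produces $\omega_0$ (Appendix C).

The *cost* of an operator $Q\ge0$ on $A_+$ is
$$c(Q)=\min_{v\in A_+}\big\|\mathcal N_W\big(Q-\mathrm{Tr}[Q]\,|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v|\big)\big\|_{\omega_0}.\tag{3}$$
The vector $v$ describes a small coherent displacement with which Alice can cancel part of what Willie sees. For a regular warden, the set $\{Q\ge0:c(Q)\le1\}$ is compact (Appendix C).

Each receiver is described by two operators on $A_+$. Let $V_k:A\to B_kE_k$ be a Stinespring isometry of $\mathcal N_k$. Let $\Pi_k$ and $\Pi_k'$ project onto the supports of the $B_k$ and $E_k$ marginals of $V_k|0\rangle$, and let $\Pi_k^\perp=\mathbb 1-\Pi_k$. Define
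$$\Lambda_k=V_k^\dagger\Pi_k^\perp V_k,\qquad G_k=PV_k^\dagger\Pi_k'V_kP.\tag{4}$$
Both lie between $0$ and $P$.

The operator $\Lambda_k$ gives the probability that receiver $k$ identifies an excitation with certainty. The operator $G_k$ measures how much coherence with the innocent state reaches him. Indeed, for $x\in A_+$ (Appendix C),
$$\langle x|G_k|x\rangle=\mathrm{Tr}\big[\mathcal N_k(|x\rangle\langle0|)\,\sigma_k^{-1}\,\mathcal N_k(|0\rangle\langle x|)\big].\tag{5}$$

**Definition 2.** Receiver $k$ is *noisy* if $\Lambda_k=0$, and *sharp* otherwise.

For example, a receiver with $\sigma_k>0$ is noisy.

### C. Entanglement-Assisted Code

Alice has independent uniform messages $m=(m_1,\dots,m_J)$, where $m_j$ takes $M_j$ values. Receiver $k$ *demands* the messages with indices in $\mathcal D_k$ and already *knows* those in a disjoint set $\mathcal S_k$, which may be empty. Each message is demanded by at least one receiver.

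**Definition 3.** A code consists of:

- an arbitrary state on $T_AT_1\cdots T_K$, independent of $m$;
- encoding channels $\mathcal F^{(m)}_{T_A\to A^n}$;
- for each $k$, a measurement on $B_k^nT_k$ that may depend on $m_{\mathcal S_k}$ and outputs an estimate of $m_{\mathcal D_k}$.

Alice holds $T_A$ and receiver $k$ holds $T_k$. Willie has no access to these systems. Their dimensions are unrestricted, and the state may include a secret key.

### D. Reliability and Covertness

Let $\bar\rho_{W^n}$ be Willie's state averaged over the messages. In an $(n,\varepsilon,\delta)$ code, each receiver has average error probability at most $\varepsilon$, and
$$D(\bar\rho_{W^n}\|\omega_0^{\otimes n})\le\delta.\tag{6}$$

### E. Capacity

Fix a bounded sequence $\delta=\delta_n>0$ with $n\delta_n\to\infty$. A constant $\delta$ is the main case.

**Definition 4.** Nonnegative rates $(L_1,\dots,L_J)$ are achievable if, for every $\varepsilon>0$ and all large $n$, there is an $(n,\varepsilon,\delta)$ code with
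$$\log M_j\ge L_j\sqrt{n\delta}\,\log(n/\delta)\quad\text{for all }j.$$
The capacity region $\mathcal C$ is the closure of the set of achievable rates.

For constant $\delta$, this is asymptotically the normalization of [6], [7].

## III. Results

For a tuple $\mathbf Q=(Q_0,Q_1,\dots,Q_K)$ of positive semidefinite operators on $A_+$, let
$$r_k(\mathbf Q)=\mathrm{Tr}[G_kQ_k]+\mathrm{Tr}[\Lambda_k(Q_0+Q_k)].\tag{7}$$
Here $Q_k$, for $k\ge1$, represents the excitations entangled with receiver $k$. The operator $Q_0$ represents excitations that are only classically correlated with the receivers.

Let $\mathcal R$ be the set of nonnegative rates for which some $\mathbf Q$ satisfies
$$c(Q_0+\dots+Q_K)\le1,\qquad\sum_{j\in\mathcal D_k}L_j\le\frac{r_k(\mathbf Q)}{\sqrt2}\quad(k=1,\dots,K).\tag{8}$$
By (3), this is a semidefinite feasibility problem in $(\mathbf Q,v)$.

We call the demands *aligned* if every message demanded by a sharp receiver is demanded or known by every other sharp receiver.

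**Theorem 1.** *If the warden is regular, then $\mathcal C\subseteq\mathcal R$. If in addition the demands are aligned, then*
$$\mathcal C=\mathcal R,$$
*and the region is achieved using only bipartite entanglement and shared randomness. In particular, equality holds*

1. *for arbitrary demands and side information, if at most one receiver is sharp;*
2. *for arbitrary receivers, if they all demand one common message.*

For noisy receivers, $r_k=\mathrm{Tr}[G_kQ_k]$, so each part of the signal serves only one receiver. The rates enter (8) only through the total demand of each receiver. Hence nothing is saved when receivers want the same message, or when they know each other's messages.

For qubit inputs, each $Q_k$ is a number and (8) becomes a linear program. Solving it gives the following.

**Corollary 2.** *Let $d=2$ and let the warden be regular. Write $\kappa_k=\langle1|G_k|1\rangle$, $\ell_k=\langle1|\Lambda_k|1\rangle$ and $c_1=c(|1\rangle\langle1|)$. If all receivers are noisy and have $\kappa_k>0$, the capacity region is given by*
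$$\sum_{k=1}^K\frac1{\kappa_k}\sum_{j\in\mathcal D_k}L_j\le\frac1{\sqrt2\,c_1}.\tag{9}$$
*For $K$ identical receivers, noisy or sharp, the common-message capacity is*
$$\frac1{\sqrt2\,c_1}\max\Big\{\ell,\ \frac{\ell+\kappa}{K}\Big\}.\tag{10}$$

Equation (10) separates the two sources of the logarithm. The first term needs no entanglement and does not depend on $K$. The second uses entanglement and is divided by $K$.

*Remark 2.* For the qubit depolarizing channel with parameter $0<q<1$, we have $\ell=0$, and (5) gives $\kappa=2(1-q)^2/(2-q)$. In Scenario 3 of [7], Willie's output is $(1-\rho_{11})\omega_0+\rho_{11}\omega_1$ with $\omega_1\ne\omega_0$. He is therefore regular, and $c_1^2=\eta(\omega_1\|\omega_0)$. The capacity of that channel is
$$\frac{\sqrt2\,(1-q)^2}{(2-q)\sqrt{\eta(\omega_1\|\omega_0)}}.$$
The lower bound stated in [7, Theorem 3] is $4/3$ times this value. Its proof takes $\delta_n$ of order $n^{2\nu-1/3}$, with $\nu$ small, and normalizes by $\log n$. For that sequence, $\log(n/\delta_n)\sim(\frac43-2\nu)\log n$. Thus the scheme of [7] is first-order optimal at its own covertness level. For constant $\delta$, the factor $4/3$ must be dropped.

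*Remark 3.* For $K=1$ and a regular warden, Theorem 1 shows that the order $\sqrt n\log n$ is attainable exactly when $G_1+\Lambda_1\ne0$. This answers the closing question of [7] for such wardens.

Next, we let the number of receivers grow with the blocklength.

**Theorem 3.** *Fix a regular warden channel $\mathcal N_W$, a noisy receiver channel $\mathcal N_B$ with $G\ne0$, and constants $\delta>0$ and $0<\varepsilon<1$. There are positive constants $b_1,b_2,n_0$ with the following property. For all $n\ge n_0$, all $K\ge1$, and every broadcast channel with marginals $\mathcal N_1=\dots=\mathcal N_K=\mathcal N_B$ and $\mathcal N_W$, the largest size $M^*$ of an $(n,\varepsilon,\delta)$ common-message code satisfies*
$$b_1\sqrt n\Big(1+\frac{\log n}K\Big)\le\log M^*\le b_2\sqrt n\Big(1+\frac{\log n}K\Big).\tag{11}$$

*Remark 4.* Here is a family to which Theorem 3 applies for every $K$. Measure the input qubit in a uniformly random Pauli basis, and give the observed eigenstate to each receiver and to Willie. Every marginal is depolarizing with $q=2/3$, so $\kappa=1/6$ and $c_1^2=1/2$. By (10), the common-message capacity for fixed $K$ is $1/(6K)$.

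Both converses follow from the next inequality, which involves no warden.

**Theorem 4 (Monogamy of the logarithmic gain).** *Let $\mathcal N_1,\dots,\mathcal N_K$ be channels on $A$. Suppose that $\dim B_k\le d_B$ and that the nonzero eigenvalues of every $\sigma_k$ are at least $\lambda>0$. Let $\rho_{AR_1\cdots R_K}$ be any state, let $Q=P\rho_AP$, and let $\alpha\in(0,1)$ satisfy $\mathrm{Tr}\,Q\le\alpha$.*

*Then there are operators $Q_0,\dots,Q_K\ge0$ with sum $Q$, and numbers $\Delta_k\ge0$, such that the states $\mathcal N_k(\rho_{AR_k})$ satisfy*
$$I(R_k;B_k)\le r_k(\mathbf Q)\log\frac1\alpha+\Delta_k,\qquad\sum_{k=1}^K\Delta_k\le CK\alpha.\tag{12}$$
*The constant $C$ depends only on $d$, $d_B$ and $\lambda$.*

For noisy receivers, this implies
$$\sum_{k=1}^KI(R_k;B_k)\le\alpha\log\frac1\alpha+CK\alpha.\tag{13}$$
Monogamy is familiar for entanglement measures [17]. Mutual information does not obey it in general, because classical correlations can be copied. Inequality (13) shows that, after a noisy channel, such correlations contribute only to the lower-order term.

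## IV. Proof of Theorems 1 and 3

### A. Proof Idea

Consider the state $\sqrt{1-\alpha}\,|00\rangle+\sqrt\alpha\,|11\rangle$ of [7]. The reference state that accompanies an excitation is obtained from the innocent one by applying $X=|1\rangle\langle0|$. The adjoint $X^\dagger$ almost annihilates the whole state. Appendix A shows that a noisy receiver obtains a logarithm only through operators with this property.

If $X_k$ and $X_l$ act on different reference systems, then for every vector $\Omega$,
$$\langle X_k\Omega|X_l\Omega\rangle=\langle X_l^\dagger\Omega|X_k^\dagger\Omega\rangle.\tag{14}$$
When both adjoints almost annihilate $\Omega$, the right-hand side is small. The parts of the signal that help different receivers are therefore almost orthogonal, and their weights must add up to at most the total.

For the direct part, Alice serves the receivers according to a secret random schedule.

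### B. Position-Based Coding

The next two lemmas are proved in Appendix B.

**Lemma 5.** *Let $U_1,\dots,U_n$ be i.i.d. with law $p$ on a finite set, and let $\theta^u_{RB}$ be states. A receiver holds $U^n$, outputs $B^n$, and $M$ blocks of reference systems, one of which is correct. Given $U^n$, suppose that the correct block and $B^n$ are in the state $\bigotimes_i\theta_{RB}^{U_i}$. Suppose that any other block and $B^n$ are in the state $\bigotimes_i(\theta_R^{U_i}\otimes\theta_B^{U_i})$.*

*Let $\bar I=\sum_up(u)I(R;B)_{\theta^u}$, and suppose that all nonzero eigenvalues of the states $\theta^u_R\otimes\theta^u_B$ are at least $e^{-z}$. If $0<\zeta<\frac12$ and $\log M\le(1-2\zeta)n\bar I$, then the correct block can be identified with error probability at most*
$$4\exp\Big(-\frac{\zeta^2n\bar I}{1+z}\Big).$$

The second lemma is the standard logarithmic singularity of the entropy (cf. [18]).

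**Lemma 6.** *Let $\sigma$ be a state with kernel projector $\Pi^\perp$, and let $\xi\ge0$. As $a\downarrow0$,*
$$H\big((1-a\,\mathrm{Tr}\,\xi)\sigma+a\xi\big)=H(\sigma)+\mathrm{Tr}[\Pi^\perp\xi]\,a\log\tfrac1a+O(a).$$

### C. Achievability

Assume that the demands are aligned. Fix $\mathbf Q$ with $c(Q)\le1$, where $Q=\sum_{k=0}^KQ_k$, and let $v$ attain the minimum in (3). For small $\zeta>0$, put
$$\alpha=(1-\zeta)\sqrt{2\delta/n},\qquad a=(K+2)\alpha.$$

*States.* For $k\ge1$, diagonalize $Q_k=\sum_{i\ge1}q_{ki}|x_{ki}\rangle\langle x_{ki}|$ and define
$$|\psi_k\rangle_{RA}=\sqrt{1-a\,\mathrm{Tr}\,Q_k}\,|0\rangle|0\rangle+\sum_{i\ge1}\sqrt{a\,q_{ki}}\,|i\rangle|x_{ki}\rangle.$$
Also define
$$\chi_{RA}=(1-a\,\mathrm{Tr}\,Q_0)\,|0\rangle\langle0|\otimes|0\rangle\langle0|+a\,|1\rangle\langle1|\otimes Q_0.$$
The reference system of $\chi$ is a classical bit, so every receiver can hold a copy. Finally, let $\pi$ be the pure state proportional to $|0\rangle+a|v\rangle$.

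*Resources.* For each value of $m_{\mathcal D_k}$, Alice and receiver $k$ share a block of $n$ copies of $\psi_k$. Let $\mathcal D_0$ be the union of the sets $\mathcal D_k$ over the sharp receivers. For each value of $m_{\mathcal D_0}$, all legitimate parties share a block of $n$ copies of $\chi$. They also share an i.i.d. schedule $U^n$, uniform on $\{*,0,1,\dots,K\}$.

*Encoding.* If $U_i=*$, Alice sends $\pi$. If $U_i=k\in\{0,\dots,K\}$, she sends her part of the $i$th copy in the block labeled by $m_{\mathcal D_k}$.

*Covertness.* For every message tuple, the channel input is exactly $\rho_A^{\otimes n}$, where
$$\rho_A=|0\rangle\langle0|+\alpha\big(Q-\mathrm{Tr}[Q]\,|0\rangle\langle0|+|v\rangle\langle0|+|0\rangle\langle v|\big)+O(\alpha^2).$$
By (1), the divergence in (6) is at most $n(\alpha^2/2+O(\alpha^3))$. This is at most $\delta$ for large $n$.

*Information.* Send $\psi_k$ through $V_k$, and apply Lemma 6 to the marginals on $A$, $B_k$ and $E_k$. Up to terms $O(a)$,
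$$\begin{aligned}
H(R)&=\mathrm{Tr}[Q_k]\,a\log\tfrac1a,\\
H(B_k)&=H(\sigma_k)+\mathrm{Tr}[\Lambda_kQ_k]\,a\log\tfrac1a,\\
H(RB_k)=H(E_k)&=H(\sigma_k)+\mathrm{Tr}[(P-G_k)Q_k]\,a\log\tfrac1a.
\end{aligned}$$
Hence
$$I(R;B_k)_{\psi_k}=\mathrm{Tr}[(G_k+\Lambda_k)Q_k]\,a\log\tfrac1a+O(a).\tag{15}$$
For $\chi$, we have $H(B_k|R)=H(\sigma_k)+O(a)$, so
$$I(R;B_k)_\chi=\mathrm{Tr}[\Lambda_kQ_0]\,a\log\tfrac1a+O(a).\tag{16}$$

*Decoding.* A noisy receiver $k$ keeps the slots with $U_i=k$. A sharp receiver $k$ keeps those with $U_i\in\{0,k\}$. For him, alignment gives $\mathcal D_k\subseteq\mathcal D_0\subseteq\mathcal D_k\cup\mathcal S_k$. Each candidate value of $m_{\mathcal D_k}$ therefore determines one block of $\psi_k$ and one block of $\chi$, and different candidates determine different blocks.

Lemma 5 now applies, with trivial systems in the discarded slots. By (15) and (16),
$$\bar I=r_k(\mathbf Q)\,\alpha\log\tfrac1\alpha+O(\alpha).$$
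The nonzero eigenvalues of all the single-slot marginals are at least a constant times $a$. Thus $z=O(\log\frac1\alpha)$.

If $r_k(\mathbf Q)=0$, then (8) gives receiver $k$ nothing to decode. Otherwise, he can decode $(1-2\zeta)n\bar I$ nats with an error probability that decays exponentially in $n\alpha$, and $n\alpha\to\infty$. Finally,
$$n\alpha\log\tfrac1\alpha=(1-\zeta+o(1))\,\frac{\sqrt{n\delta}\,\log(n/\delta)}{\sqrt2}.$$
Letting $\zeta\to0$ proves $\mathcal R\subseteq\mathcal C$.

### D. Converse

Consider any $(n,\varepsilon,\delta)$ code, with arbitrary demands. The tuple $m_{\mathcal D_k}$ is independent of $(T_k,m_{\mathcal S_k})$. Fano's inequality, data processing and the chain rule give
$$\begin{aligned}
(1-\varepsilon)\sum_{j\in\mathcal D_k}\log M_j-\log2&\le I(m_{\mathcal D_k};B_k^n\,|\,T_k,m_{\mathcal S_k})\\
&\le I(m\,T_k;B_k^n)\\
&\le\sum_{i=1}^nI(m\,T_kB_k^{i-1};B_{k,i}).
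\end{aligned}$$

Choose $i$ uniformly from $\{1,\dots,n\}$, and apply the broadcast channel to the first $i-1$ inputs. Put $A=A_i$ and $R_k=(i,m,T_k,B_k^{i-1})$, where each $R_k$ has its own copy of the classical variables $i$ and $m$. This defines one joint state on the distinct systems $A,R_1,\dots,R_K$. For every $k$, it satisfies
$$(1-\varepsilon)\sum_{j\in\mathcal D_k}\log M_j\le nI(R_k;B_k)+\log2.\tag{17}$$

The marginal $\rho_A$ is the average channel input. As in [3], [4], subadditivity of entropy and convexity of relative entropy turn (6) into
$$D(\mathcal N_W(\rho_A)\|\omega_0)\le\delta/n.$$
Let $a_n=\sqrt{2\delta/n}$ and $Q=P\rho_AP$. Pinsker's inequality gives $\|\mathcal N_W(\rho_A)-\omega_0\|_1\le a_n$. The operator $\rho_A-|0\rangle\langle0|$ has the form appearing in (3), with $v=P\rho_A|0\rangle$. Therefore (2) and (1) give
$$\mathrm{Tr}\,Q\le c_Wa_n,\qquad c(Q)\le(1+o(1))\,a_n.\tag{18}$$

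Apply Theorem 4 with $\alpha=c_Wa_n$, and insert (12) into (17). The result is
$$(1-\varepsilon)\,\frac{\sum_{j\in\mathcal D_k}\log M_j}{\sqrt{n\delta}\,\log(n/\delta)}\le\frac{r_k(\mathbf Q/a_n)}{\sqrt2}+o(1).$$
By (18), the tuples $\mathbf Q/a_n$ are bounded, and their limit points satisfy the cost constraint in (8). Every achievable rate vector $L$ thus has $(1-\varepsilon)L\in\mathcal R$. Since $\mathcal R$ is closed, letting $\varepsilon\to0$ proves $\mathcal C\subseteq\mathcal R$. This completes the proof of Theorem 1. ∎

### E. Many Receivers

We now prove Theorem 3. Average (17) over $k$ and use (13), with $\alpha=c_W\sqrt{2\delta/n}$. This gives
$$(1-\varepsilon)\log M^*\le n\alpha\Big(\frac{\log(1/\alpha)}K+C\Big)+\log2.$$
Since $C$ does not depend on $K$, the upper bound in (11) follows.

For the lower bound, let $a=b/\sqrt n$. Both schemes below have an i.i.d. channel input whose single-letter marginal is within trace distance $a$ of $|0\rangle\langle0|$. By (1), both are covert if the constant $b$ is small enough.

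Suppose first that $K\le\log n$. Choose a unit vector $x\in A_+$ with $\langle x|G|x\rangle>0$. Use a schedule that is uniform on $\{1,\dots,K\}$, and the states $\psi_k$ with $Q_k=|x\rangle\langle x|$. By (15), each receiver has $\bar I$ of order $a\log(1/a)/K$. Lemma 5 gives $\log M$ of order $\sqrt n\log n/K$.

Suppose next that $K>\log n$. Since $G\ne0$, the channel $\mathcal N_B$ is not constant. Choose a state $\xi$ whose output differs from the innocent output $\sigma$. In every slot, use
$$(1-a)\,|0\rangle\langle0|\otimes|0\rangle\langle0|+a\,|1\rangle\langle1|\otimes\xi,$$
with the reference bit copied to all receivers. Pinsker's inequality gives
$$\bar I\ge\tfrac a2(1-a)^2\|\mathcal N_B(\xi)-\sigma\|_1^2,$$
so Lemma 5 gives $\log M$ of order $\sqrt n$.

In both cases, with $\zeta=1/4$, the exponent in Lemma 5 is at least a constant times $\sqrt n/\log n$, uniformly in $K$. ∎

## V. Energy Constraint Interpretation

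The logarithmic gain is a property of weak signals [7], [21], and so is its monogamy. Remove the warden, and let $\mathsf F$ be a Hamiltonian with $\mathsf F|0\rangle=0$ and $\mathsf F\ge fP$ for some $f>0$. Let $\mathcal C(\mathcal E)$ be the entanglement-assisted capacity region, in nats per use, when the average energy per use is at most $\mathcal E$.

**Corollary 7.** *Suppose that the demands are aligned. As $\mathcal E\to0$, the region $\mathcal C(\mathcal E)/(\mathcal E\log\frac1{\mathcal E})$ converges to the set of nonnegative vectors $L$ for which some $\mathbf Q$ satisfies*
$$\sum_{k=0}^K\mathrm{Tr}[\mathsf FQ_k]\le1,\qquad\sum_{j\in\mathcal D_k}L_j\le r_k(\mathbf Q)\quad(k=1,\dots,K).$$

*Proof.* The average input obeys $\mathrm{Tr}[\mathsf FQ]\le\mathcal E$. The converse follows from (17) and Theorem 4 with $\alpha=\mathcal E/f$. For the direct part, use the scheme of Section IV-C with $v=0$ and $\alpha=\mathcal E$. Let $n\to\infty$, then $\zeta\to0$, and then $\mathcal E\to0$. ∎

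## VI. Summary and Discussion

For a regular warden and aligned demands, we have determined the entanglement-assisted covert capacity region of a finite-dimensional broadcast channel at the scale $\sqrt n\log n$. Each receiver enters through two operators. The operator $\Lambda_k$ describes identification of excitations with certainty, and it can serve all receivers of a common message at once. The operator $G_k$ describes surviving coherence, and it contributes only through excitations entangled with receiver $k$. The two effects give the same scaling for one receiver, as observed in [7], but only the first can be broadcast without loss.

Several questions remain open. When sharp receivers have conflicting demands, we have only the outer bound. We have not treated irregular wardens, feedback, or several senders. Theorem 3 gives the order of the throughput when $K$ is comparable to $\log n$, but not its constant. Finding that constant would require the term of order $\alpha$ in Theorem 4.

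## Appendix Organization

Appendix A proves Theorem 4. Appendix B proves Lemmas 5 and 6. Appendix C verifies the elementary claims made in Section II.

## Appendix A: The Monogamy Inequality

Throughout, $C$ denotes constants that depend only on $d$, $d_B$ and $\lambda$. Put $\gamma=d_B/\lambda\ge1$.

Restrict each $R_k$ to the support of $\rho_{R_k}$. Purify the state by a vector $\Psi\in A\otimes\mathcal H$, where $\mathcal H=R_1\otimes\dots\otimes R_K\otimes R'$, and write
$$\Psi=|0\rangle\otimes\Omega+\Xi,\qquad\Xi\in A_+\otimes\mathcal H.$$
Then $Q=\mathrm{Tr}_{\mathcal H}|\Xi\rangle\langle\Xi|$ and $\|\Xi\|^2\le\alpha$.

### A. Dividing the Excitations

For $s>0$, define an operator $S_k(s)\ge0$ on $\mathcal H$ by
$$\langle x|S_k(s)|x\rangle=\max_X\Big\{2\,\mathrm{Re}\langle x|X\Omega\rangle-\|X\Omega\|^2-\frac1s\|X^\dagger\Psi\|^2\Big\},\tag{19}$$
where $X$ ranges over operators on $R_k$. The subtracted terms form a positive definite Hermitian form in $X$, so the maximum is a Hermitian form in $x$. The operator $S_k(s)$ is a regularized resolvent of the modular operator of Tomita–Takesaki theory [22], but we need no result from that theory. Set
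$$Q_k(s)=\mathrm{Tr}_{\mathcal H}\big[S_k(s)\,|\Xi\rangle\langle\Xi|\big]\ge0.$$

Suppose that $N$ is a linear map on $A_+$ and that $N\Xi=\sum_jf_j\otimes x_j$ with orthonormal vectors $f_j$. Then
$$\sum_j\langle x_j|S_k(s)|x_j\rangle=\mathrm{Tr}[N^\dagger N\,Q_k(s)].\tag{20}$$

**Lemma 8.** *For all $s>0$,*
$$\sum_{k=1}^KQ_k(s)\le\max\{1,Ks\}\,Q,\qquad\mathrm{Tr}\,Q_k(s)\le s\,d.$$

*Proof.* Let $X_k$ be operators on $R_k$. By (14), the Cauchy–Schwarz inequality and $\|X_k^\dagger\Omega\|\le\|X_k^\dagger\Psi\|$,
$$\Big\|\sum_kX_k\Omega\Big\|^2\le\sum_k\|X_k\Omega\|^2+K\sum_k\|X_k^\dagger\Psi\|^2.\tag{21}$$
Let the $X_k$ be the maximizers in (19). Put $y=\sum_kX_k\Omega$ and $\mu=\max\{1,Ks\}$. Then (21) gives
$$\sum_k\langle x|S_k(s)|x\rangle\le2\,\mathrm{Re}\langle x|y\rangle-\|y\|^2/\mu\le\mu\|x\|^2.$$
Thus $\sum_kS_k(s)\le\mu\mathbb 1$, which proves the first claim.

For the second, write $\Xi=\sum_{i=1}^{d-1}|i\rangle\otimes\xi_i$. We have $|\langle\xi_i|X\Omega\rangle|\le\|X^\dagger\xi_i\|\le\|X^\dagger\Psi\|$. By (19), $\langle\xi_i|S_k(s)|\xi_i\rangle\le s$. Now sum over $i$. ∎

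### B. A Variational Formula

Fix $k$, and omit it from $R,B,E,V,\sigma,\Pi,\Pi',G$ and $\Lambda$. Let $\rho$ now denote the output state on $RB$. Put
$$\tau=\rho_R\otimes(\sigma+\Pi^\perp)>0,\qquad\ell=\mathrm{Tr}[\Pi^\perp\rho_B]=\mathrm{Tr}[\Lambda Q]\le\alpha.$$
We have $I(R;B)\le D(\rho\|\rho_R\otimes\sigma')$ for every state $\sigma'$. Taking $\sigma'$ proportional to $\sigma+\alpha\Pi^\perp$ gives
$$I(R;B)\le D(\rho\|\tau)+\ell\log\tfrac1\alpha+d_B\alpha.\tag{22}$$

For an operator $Z$ on $RB$, write $\|Z\|_\tau^2=\mathrm{Tr}[\tau ZZ^\dagger]$. Every positive operator $\xi_{RB}$ satisfies $\xi_{RB}\le d_B\,\xi_R\otimes\mathbb 1_B$. Also, $\tau\ge\lambda\,\rho_R\otimes\mathbb 1_B$. It follows that $\rho\le\gamma\tau$, and that
$$\|Z^\dagger\xi\|\le\sqrt\gamma\,\|Z\|_\tau\tag{23}$$
for every vector $\xi$ whose $R$-marginal is at most $\rho_R$.

Kosaki's formula [16] can be written as
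$$D(\rho\|\tau)=\int_0^\infty g(t)\,\frac{dt}t,\tag{24}$$
where
$$g(t)=\max_X\Big\{2\,\mathrm{Re}\,\mathrm{Tr}[\rho X]-\mathrm{Tr}[\rho X^\dagger X]-\frac1t\|X\|_\tau^2\Big\}-\frac t{1+t}.\tag{25}$$

We verify it here, since we also need the maximizer. Let $(p_i,u_i)$ and $(\tau_j,v_j)$ be the eigenvalues and eigenvectors of $\rho$ and $\tau$. The maximization separates over matrix entries, and its solution is
$$\langle v_j|X|u_i\rangle=\frac{p_i\langle v_j|u_i\rangle}{p_i+\tau_j/t}.$$
Hence
$$\frac{g(t)}t=\sum_{i,j}p_i|\langle v_j|u_i\rangle|^2\Big(\frac{p_i}{tp_i+\tau_j}-\frac1{1+t}\Big).$$
For $p_i>0$, the bracket integrates to $\log(p_i/\tau_j)$, which proves (24).

The maximizer is also $X=\int_0^\infty e^{-w\tau/t}\rho\,e^{-w\rho}\,dw$. For unit vectors $x$ and $y$, Cauchy–Schwarz and $\rho\le\gamma\tau$ give
$$|\langle x|X|y\rangle|^2\le\gamma\int_0^\infty\langle x|\tau e^{-2w\tau/t}|x\rangle\,dw\int_0^\infty\langle y|\rho e^{-2w\rho}|y\rangle\,dw\le\frac{\gamma t}4.\tag{26}$$

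### C. Centering the Maximizer

Let $\varphi=V|0\rangle$. The state $\rho$ is purified by
$$\Phi=V\Psi=\Phi_0+\Phi_1,\qquad\Phi_0=\varphi\otimes\Omega,\quad\Phi_1=V\Xi.$$
Put $\beta=t/(1+t)$, write the maximizer as $X=\beta\Pi+Z$, and define
$$\mathcal L(Z)=\mathrm{Tr}[(\rho-\rho_R\otimes\sigma)Z].$$
Substitute into (25), using $\Pi\tau=\rho_R\otimes\sigma$ and $\beta/t=1-\beta$. This gives
$$g(t)=-\ell\beta(2-\beta)+2\,\mathrm{Re}\big[(1-\beta)\mathcal L(Z)+\beta\langle\Pi^\perp\Phi|Z\Phi\rangle\big]-\|Z\Phi\|^2-\frac1t\|Z\|_\tau^2.\tag{27}$$

The state $\rho_R\otimes\sigma$ is purified by $\varphi\otimes\Psi$. Therefore
$$\mathcal L(Z)=\langle\Phi_1|Z\Phi_0\rangle+\langle\Phi|Z\Phi_1\rangle-\langle\varphi\otimes\Xi|Z(\varphi\otimes\Xi)\rangle.$$
The vectors $\Phi$, $\Phi_1$ and $\varphi\otimes\Xi$ all satisfy (23), and the last two have norm at most $\sqrt\alpha$. Hence
$$|\mathcal L(Z)-\langle\Phi_1|Z\Phi_0\rangle|\le2\sqrt{\gamma\alpha}\,\|Z\|_\tau.\tag{28}$$
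Writing $\Phi_0=\Phi-\Phi_1$, we also obtain
$$|\mathcal L(Z)|\le\sqrt\alpha\,\|Z\Phi\|+3\sqrt{\gamma\alpha}\,\|Z\|_\tau.\tag{29}$$

The operator $Z$ maximizes (27), in particular among its own real multiples. So $\|Z\Phi\|^2+\|Z\|_\tau^2/t$ equals the real part of the square bracket in (27). By (29) and $\|\Pi^\perp\Phi\|^2=\ell\le\alpha$,
$$\|Z\Phi\|^2+\frac1t\|Z\|_\tau^2\le\sqrt\alpha\,\|Z\Phi\|+3(1-\beta)\sqrt{\gamma\alpha}\,\|Z\|_\tau.$$
Since $(1-\beta)\sqrt t\le1$, it follows that for all $t>0$,
$$\|Z\Phi\|\le C\sqrt\alpha,\qquad\|Z\|_\tau\le C\sqrt{t\alpha}.\tag{30}$$

### D. The Range $t\le1$

By (29) and (30), the terms of (27) that carry a factor $\beta$ are at most $Ct\alpha$ in absolute value. By (26), $\|Z\|_\infty\le C\sqrt t$. Hence $\|Z\Phi_1\|\le C\sqrt{t\alpha}$, and
$$\|Z\Phi_0\|^2\le\|Z\Phi\|^2+C\alpha\sqrt t.$$
Together with (28) and (30), this yields
$$g(t)\le2\,\mathrm{Re}\langle\Phi_1|Z\Phi_0\rangle-\|Z\Phi_0\|^2-\frac1t\|Z\|^2_\tau+C\alpha\sqrt t.\tag{31}$$

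Take a Schmidt decomposition $\varphi=\sum_\nu\sqrt{\lambda_\nu}\,|\nu\rangle_B|\nu\rangle_E$ with $\lambda_\nu>0$, and extend the vectors $|\nu\rangle_B$ to an orthonormal basis $\{|\mu\rangle\}$ of $B$. Define operators on $R$ by $X_{\mu\nu}=\sqrt{\lambda_\nu}\,\langle\mu|Z|\nu\rangle$. Then
$$Z\Phi_0=\sum_{\mu,\nu}|\mu\rangle_B|\nu\rangle_E\otimes X_{\mu\nu}\Omega,\qquad\|Z\|_\tau^2\ge\lambda\sum_{\mu,\nu}\|X_{\mu\nu}^\dagger\Psi\|^2.$$
The inequality uses $\tau\ge\lambda\,\rho_R\otimes\mathbb 1$ and $\lambda_\nu\le1$.

Write $\Pi'\Phi_1=\sum_{\mu,\nu}|\mu\rangle_B|\nu\rangle_E\otimes x_{\mu\nu}$. The first three terms of (31) are then at most
$$\sum_{\mu,\nu}\Big(2\,\mathrm{Re}\langle x_{\mu\nu}|X_{\mu\nu}\Omega\rangle-\|X_{\mu\nu}\Omega\|^2-\frac\lambda t\|X_{\mu\nu}^\dagger\Psi\|^2\Big).$$
Apply (19), and then (20) with $N=\Pi'VP$. We obtain
$$g(t)\le\mathrm{Tr}[G\,Q_k(t/\lambda)]+C\alpha\sqrt t\qquad(t\le1).\tag{32}$$

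### E. The Range $t\ge1$

Now $1-\beta\le1/t$ and $\beta(2-\beta)=1-(1-\beta)^2$. By (29) and (30), $|\mathcal L(Z)|\le C\alpha\sqrt t$. Thus (27) gives
$$g(t)\le-\|\Pi^\perp\Phi-Z\Phi\|^2-\frac1t\|Z\|_\tau^2+\frac{C\alpha}{\sqrt t}.\tag{33}$$

Since $\Pi^\perp\Phi_0=0$, we can write $\Pi^\perp\Phi=\Pi^\perp V\Xi=\sum_jf_j\otimes y_j$ with at most $d$ orthonormal vectors $f_j\in BE$. For $l\ne k$, let $Y_{lj}$ be arbitrary operators on $R_l$, and put
$$\Upsilon=\sum_{l\ne k}\sum_jf_j\otimes Y_{lj}\Omega,\qquad h=\sum_{l\ne k}\sum_j\|Y_{lj}^\dagger\Psi\|^2.$$
By (21), $\|\Upsilon\|^2\le\sum_{l,j}\|Y_{lj}\Omega\|^2+Kh$. The operators $Y_{lj}^\dagger$ commute with $Z$, and each vector $f_j\otimes\Omega$ satisfies (23). Hence
$$|\langle\Upsilon|Z\Phi\rangle|\le\sum_{l,j}\|Z^\dagger(f_j\otimes\Omega)\|\,\|Y_{lj}^\dagger\Psi\|\le\sqrt{\gamma dKh}\,\|Z\|_\tau.$$
In particular, $2|\langle\Upsilon|Z\Phi\rangle|\le\|Z\|_\tau^2/t+t\gamma dKh$.

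Apply the inequality $\|x\|^2\ge2\,\mathrm{Re}\langle\Upsilon|x\rangle-\|\Upsilon\|^2$ to $x=\Pi^\perp\Phi-Z\Phi$. This gives
$$\|\Pi^\perp\Phi-Z\Phi\|^2+\frac1t\|Z\|_\tau^2\ge\sum_{l,j}\big(2\,\mathrm{Re}\langle y_j|Y_{lj}\Omega\rangle-\|Y_{lj}\Omega\|^2\big)-K(1+t\gamma d)\,h.$$

Let $s_0=1/(2\gamma dK)$, so that $K(1+t\gamma d)\le t/s_0$. Maximize over the $Y_{lj}$ using (19), and apply (20) with $N=\Pi^\perp VP$. Then (33) becomes
$$g(t)\le-\sum_{l\ne k}\mathrm{Tr}[\Lambda\,Q_l(s_0/t)]+\frac{C\alpha}{\sqrt t}\qquad(t\ge1).\tag{34}$$
Here and below, $l$ ranges over $\{1,\dots,K\}$.

### F. Integration

The error terms in (32) and (34) are integrable against $dt/t$ on their ranges. By (24),
$$D(\rho\|\tau)\le\int_0^{1/\lambda}\mathrm{Tr}[G_kQ_k(s)]\frac{ds}s-\sum_{l\ne k}\int_0^{s_0}\mathrm{Tr}[\Lambda_kQ_l(s)]\frac{ds}s+C\alpha.\tag{35}$$

For $k\ge1$, define
$$Q_k=\frac1{\log(1/\alpha)}\int_\alpha^{s_0}Q_k(s)\,\frac{ds}s,$$
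with $Q_k=0$ if $\alpha\ge s_0$. Since $Ks_0\le1$, Lemma 8 gives $\sum_{k\ge1}Q_k\le Q$. Let $Q_0=Q-\sum_{k\ge1}Q_k$.

By Lemma 8 and $G_k\le P$, the range $s\le\alpha$ contributes at most $\alpha d$ to the first integral in (35). The range $s\ge s_0$ contributes at most
$$\Delta_k'=\int_{s_0}^{1/\lambda}\mathrm{Tr}\,Q_k(s)\,\frac{ds}s.$$
On that range, $\max\{1,Ks\}\le s/s_0$. Therefore
$$\sum_{k=1}^K\Delta_k'\le\frac\alpha{\lambda s_0}\le CK\alpha.$$

The subtracted integrals in (35) can only decrease when restricted to $s\ge\alpha$. Combining (22) and (35), we conclude that
$$I(R_k;B_k)\le\Big(\mathrm{Tr}[G_kQ_k]+\mathrm{Tr}\Big[\Lambda_k\Big(Q-\sum_{l\ne k}Q_l\Big)\Big]\Big)\log\frac1\alpha+\Delta_k'+C\alpha.$$
Since $Q-\sum_{l\ne k}Q_l=Q_0+Q_k$, this is (12) with $\Delta_k=\Delta_k'+C\alpha$. ∎

## Appendix B: Coding and Entropy Estimates

### A. Proof of Lemma 5

We use the following bound for the position-based decoder [15, Eq. (3.23)]. Suppose that the correct block and the output are in a state $\theta_{RB}$, and that each of the other $M-1$ blocks and the output are in the state $\theta_R\otimes\theta_B$. Then, for every $s\in[0,1]$, the error probability is at most
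$$4M^s\,\mathrm{Tr}[\theta_{RB}^{1-s}(\theta_R\otimes\theta_B)^s].$$

Apply this bound for each value of $U^n$ and average. The result is $4M^s(\mathbb E\,e^{-sY})^n$, where $Y$ is the Nussbaum–Szkoła variable [20] defined as follows. Draw $u$ from $p$. Let $(p_i,x_i)$ and $(\tau_j,y_j)$ be the eigenvalues and eigenvectors of $\theta^u_{RB}$ and $\theta^u_R\otimes\theta^u_B$. Then set $Y=\log(p_i/\tau_j)$ with probability $p_i|\langle x_i|y_j\rangle|^2$. This variable satisfies
$$\mathbb EY=\bar I,\qquad\mathbb E\,e^{-Y}\le1,\qquad Y\le z.$$

Let $\phi(y)=e^{-y}-1+y\ge0$, so that $\mathbb E\,\phi(Y)\le\bar I$. For $y\le0$, the power series gives $\phi(sy)\le s^2\phi(y)$. For $y\ge0$, the inequality $\phi(y)\ge y^2/(2+y)$ gives
$$\phi(sy)\le s^2y^2/2\le s^2(1+y)\phi(y).$$
Consequently,
$$\mathbb E\,e^{-sY}=1-s\bar I+\mathbb E\,\phi(sY)\le\exp\big(-s\bar I+s^2(1+z)\bar I\big).$$
Taking $s=\zeta/(1+z)$ proves the lemma. ∎

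### B. Proof of Lemma 6

Let $\rho_a=(1-a\,\mathrm{Tr}\,\xi)\sigma+a\xi$ and $b=1+\|\xi\|_\infty$. Then $\rho_a\le\sigma+ab\mathbb 1$. Operator monotonicity of the logarithm and nonnegativity of relative entropy give
$$-\mathrm{Tr}[\rho_a\log(\sigma+ab\mathbb 1)]\le H(\rho_a)\le-\mathrm{Tr}\Big[\rho_a\log\frac{\sigma+a\Pi^\perp}{1+a\,\mathrm{Tr}\,\Pi^\perp}\Big].$$
Evaluated in an eigenbasis of $\sigma$, both bounds equal $H(\sigma)+\mathrm{Tr}[\Pi^\perp\xi]\,a\log\frac1a+O(a)$. ∎

## Appendix C: Channel Quantities

*Compactness.* The function $c$ is a seminorm, hence continuous. Given $Q\ge0$ and $v\in A_+$, apply (2) to the state proportional to
$$(|0\rangle+s|v\rangle)(\langle0|+s\langle v|)+sQ.$$
Divide by $s$, let $s\downarrow0$, and minimize over $v$. By equivalence of norms, $\mathrm{Tr}\,Q$ is at most a constant times $c(Q)$.

*Regularity.* Condition (2) clearly excludes any other state with output $\omega_0$. Conversely, (2) holds if the functional $X\mapsto\mathrm{Tr}[PX]$ vanishes on the Hermitian operators in the kernel of $\mathcal N_W$. This covers injective channels.

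For a qubit, suppose that a Hermitian $X$ in the kernel has $\mathrm{Tr}[PX]>0$. Since $X$ is traceless, $|0\rangle\langle0|+sX$ is a state for small $s>0$, and it has output $\omega_0$. So if no other state has that output, (2) holds.

For classical inputs, $\mathcal N_W(\rho)-\omega_0=\mathrm{Tr}[P\rho]\,(\omega-\omega_0)$, where $\omega$ is a mixture of the outputs of non-innocent letters. If no such mixture equals $\omega_0$, then (2) follows by compactness.

*Formula (5).* Write $V|0\rangle=\sum_\nu\sqrt{\lambda_\nu}\,|\nu\rangle_B|\nu\rangle_E$ and $|b_\nu\rangle=\langle\nu|_EV|x\rangle$. Then
$$\mathcal N_k(|x\rangle\langle0|)=\sum_\nu\sqrt{\lambda_\nu}\,|b_\nu\rangle\langle\nu|.$$
Both sides of (5) therefore equal $\sum_\nu\|b_\nu\|^2$.

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

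[2] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] L. Wang, "Optimal throughput for covert communication over a classical-quantum channel," in *Proc. IEEE Inf. Theory Workshop*, 2016.

[5] M. S. Bullock, A. Sheikholeslami, M. Tahmasbi, R. C. Macdonald, S. Guha, and B. A. Bash, "Fundamental limits of covert communication over classical-quantum channels," *IEEE Trans. Inf. Theory*, 2025.

[6] C. N. Gagatsos, M. S. Bullock, and B. A. Bash, "Covert capacity of bosonic channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, no. 2, 2020.

[7] E. Zlotnick, B. Bash, and U. Pereg, "Entanglement-assisted covert communication via qubit depolarizing channels," arXiv:2305.05477, 2023.

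[8] S.-Y. Wang, S.-J. Su, and M. Bloch, "Resource-efficient entanglement-assisted covert communications over bosonic channels," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024.

[9] Y.-C. Shen and M. R. Bloch, "Entanglement-assisted bosonic MAC: Achievable rates and covert communication," arXiv:2601.21869, 2026.

[10] V. Y. F. Tan and S.-H. Lee, "Time-division is optimal for covert communication over some broadcast channels," arXiv:1710.09754, 2017.

[11] Y. Steinberg and M. Wigger, "Covert capacity of degraded broadcast channels," arXiv:2605.09353, 2026.

[12] "Marton's inner bound for covert communications," arXiv:2612.09981, 2026.

[13] F. Dupuis, P. Hayden, and K. Li, "A father protocol for quantum broadcast channels," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[14] A. Anshu, R. Jain, and N. A. Warsi, "One shot entanglement assisted classical and quantum communication over noisy quantum channels: A hypothesis testing and convex split approach," arXiv:1702.01940, 2017.

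[15] H. Qi, Q. Wang, and M. M. Wilde, "Applications of position-based coding to classical communication over quantum channels," arXiv:1704.01361, 2017.

[16] H. Kosaki, "Relative entropy of states: A variational expression," *J. Operator Theory*, vol. 16, 1986.

[17] M. Koashi and A. Winter, "Monogamy of quantum entanglement and other correlations," *Phys. Rev. A*, vol. 69, 022309, 2004.

[18] V. Siddhu, "Entropic singularities give rise to quantum transmission," *Nat. Commun.*, vol. 12, 5750, 2021.

[19] M. Tahmasbi and M. R. Bloch, "On covert quantum sensing and the benefits of entanglement," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, no. 1, 2021.

[20] M. Nussbaum and A. Szkoła, "The Chernoff lower bound for symmetric quantum hypothesis testing," *Ann. Statist.*, vol. 37, no. 2, 2009.

[21] D. Ding, D. S. Pavlichin, and M. M. Wilde, "Quantum channel capacities per unit cost," arXiv:1705.08878, 2017.

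[22] O. Bratteli and D. W. Robinson, *Operator Algebras and Quantum Statistical Mechanics 1*, 2nd ed. Springer, 1987, Sec. 2.5.
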